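\documentclass[runningheads]{llncs}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\blk}{\mathfrak{b}}
\newcommand{\dc}{\mathfrak{d}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Cross-Products Remain Hard to Learn with Improper Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Caulfield and Seshia showed that when $k$ concepts can be learned separately with $r$ subset or equivalence queries in total, learning their cross-product can take $k^r$ queries. Their bound concerns deterministic learners whose queries are themselves cross-products of concepts. We extend it to randomized learners that query arbitrary Boolean combinations of concepts. For subset queries, $\Omega(k^{r-2k})$ queries can be needed however large the combinations are, which is optimal up to a factor depending only on $k$. For equivalence queries and large $k$ and $r$, $\Omega(k^{(1-8\eps)r})$ queries can be needed when each combines up to $2^{k^\eps}$ concepts. If the learner instead pays for the total size of its equivalence queries, the worst-case complexity is $2^{r/2}$ up to polynomial factors, for every $k\ge2$. The lower bounds hold when a positive example is given, and each membership query lowers them by at most a factor of two.
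\end{abstract}

\section{Introduction}

In query-based learning, a learner identifies an unknown set by questioning an oracle \cite{angluin88}. The model underlies much of inductive synthesis, where the target is often assembled from independent parts. Caulfield and Seshia \cite{cs} asked how the cost of learning a cross-product $c_1^*\times\dots\times c_k^*$ depends on the costs of learning its components. The difficulty is that a negative counterexample does not say which component rejects it. Chen and Maass \cite{cm} had met this credit assignment problem when learning rectangles.

The main theorem of \cite{cs} gives a class whose components can be learned with $r$ subset or equivalence queries in total, but whose cross-product requires $k^r$ queries. We know of no later strengthening. The number $k^r$ is essentially optimal (Proposition~\ref{upper}), so the room for improvement lies in the learners covered. The theorem concerns deterministic \emph{proper} learners, which only query cross-products of concepts. Lower bounds for proper learners are often fragile. Majority votes of concepts suffice to learn any finite class with few equivalence queries \cite{bcgkt}, and Hanneke, Livni and Moran \cite{hlm} proved the same for classes of finite Littlestone dimension. That dimension grows only mildly under cross-products \cite{ggkm}.

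We allow randomized learners to pose \emph{compound} queries, which are Boolean combinations of component concepts. The size of such a query is the number of concepts it combines. We prove the following.
\begin{itemize}
\item Compound subset queries of any finite size do not help. There is a class that requires $\Omega(k^{r-2k})$ of them, for all $k\ge2$ and $r\ge 2k$ (Theorem~\ref{thm:sub}).
\item For equivalence queries some limit on size is necessary, by \cite{hlm,ggkm}. For every small $\eps$, large $k$ and $r\ge k^4$, there is a class that requires $\Omega(k^{(1-8\eps)r})$ queries of size up to $2^{k^\eps}$ (Theorem~\ref{thm:eq}). This size is superpolynomial in $r$ when $r$ is polynomial in $k$.
\item The total size of the equivalence queries needed in the worst case is $2^{r/2}$, up to factors polynomial in $k$ and $r$, for every $k\ge2$ (Theorem~\ref{thm:size}).
\end{itemize}
As in \cite{cs}, $r$ measures the cost of the particular target. Section~\ref{sec:uniform} treats classes in which every concept is cheap to learn.

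\subsection{A Motivating Example}

The hard class of \cite{cs} has a concept $\mathfrak c(s)$ for each string $s\in\mathbb N^*$. It consists of the pairs $(s',a)$ such that $s'$ is a prefix of $s$ and $s'a$ is not, and it can be learned with $|s|$ counterexamples. Notice that
\[\mathfrak c(s)\setminus\mathfrak c(sa)=\{(s,a)\}.\]
A compound subset query of size $2k$ can therefore test any single point of the product space. Writing $\lambda$ for the empty string, each concept omits at most one point $(\lambda,a)$. So one of the $k+1$ points $((\lambda,a),\dots,(\lambda,a))$, $0\le a\le k$, is in the target. The learner finds it, holds all but one coordinate at this point, and learns the components in turn. This takes $O(k+r)$ queries. Thus two concepts per coordinate already defeat this class, and new constructions are needed.

\section{Notation}

Throughout, $k\ge2$ and $[k]=\{1,\dots,k\}$. We are given classes $C_1,\dots,C_k$ of nonempty concepts. The target is $c^*=\prod c_i^*$ with $c_i^*\in C_i$. When all classes equal $C$ we write $C^k$ for the set of targets. The $i$th coordinate of $\vec x$ is $\vec x[i]$.

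A \emph{subset query} $Q$ is answered `yes' if $Q\subseteq c^*$, and otherwise by a point of $Q\setminus c^*$. An \emph{equivalence query} is answered `yes' if $Q=c^*$, and otherwise by a point of the symmetric difference. A counterexample is \emph{positive} if it is in the target and \emph{negative} otherwise. A \emph{membership query} asks whether a given point is in the target.

Each $C_i$ has a deterministic \emph{sublearner} $A_i$. It poses only queries from $C_i$, learns every concept of $C_i$, and ends by posing that concept. The \emph{cost} $\#q_i(c)$ is the largest number of queries that $A_i$ can make before this last one when learning $c$. With this convention $\mathfrak c(s)$ has cost $|s|$, as in \cite{cs}. The cost of a target is $\sum_i\#q_i(c_i^*)$.

A \emph{compound query} of \emph{size} $t\ge1$ is the set defined by a Boolean function of $t$ conditions of the form $\vec x[i]\in c$, with $c\in C_i$. A proper query has size $k$, and any Boolean combination of $t$ proper queries has size at most $kt$.

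A learner for the cross-product may be randomized, may know $r$, and is given one positive example. It \emph{succeeds with probability $\rho$ at cost $r$} if, for every target of cost at most $r$ and every valid oracle, its last query is the target with probability at least $\rho$. We place no limit on computation. The question is:
\begin{quote}
How many compound queries does such a learner need, as a function of $k$ and $r$?
\end{quote}

\begin{observation}\label{box}
Suppose a nonempty box $\prod S_i\subseteq c^*$ is known. Replacing its $i$th side by $S$ gives a subset query that answers the subset query $S$ about $c_i^*$. So the target can be learned with $r+k+1$ further subset queries.
\end{observation}

\section{Simple Bounds}

We begin with an upper bound. It searches the tree of ways to assign blame, which appears in \cite{cs} as the tree of justifiable queries.

\begin{proposition}\label{upper}
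For both subset and equivalence queries, a deterministic proper learner can learn every target of cost at most $r$ with $2k^r+r+k$ queries.
\end{proposition}
\begin{proof}
A node consists of one transcript for each sublearner, and at the root all are empty. Its query is the product of the sublearners' next queries. If this receives a counterexample $\vec x$, create $k$ children, where the $i$th passes $\vec x[i]$ to $A_i$ as a counterexample. Discard a child if its transcript fits no concept.

Call a node \emph{truthful} if all its transcripts are valid for the target. A truthful node that receives a counterexample has a truthful child, and truthful nodes have depth at most $r$. So breadth-first search obtains `yes' within $\sum_{j\le r}k^j<2k^r$ queries. For equivalence queries we are done. For subset queries apply Observation~\ref{box}. \qed
\end{proof}

All our lower bounds use the following form of Angluin's method of approximate fingerprints \cite{angluin90}, combined with Yao's averaging argument \cite{yao}.

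\begin{proposition}\label{plan}
Let $\mathcal Q$ be a countable set of subset queries, or of equivalence queries. Give each $Q\in\mathcal Q$ a price $\pi(Q)\ge1$ and a planned answer, which is a counterexample whenever $Q\ne\emptyset$. Fix a point $\vec p$. Suppose that for every finite $\mathcal Q_0\subseteq\mathcal Q$ there is a distribution on targets that contain $\vec p$ and have cost at most $r$, under which the planned answer to each $Q\in\mathcal Q_0$ is invalid with probability at most $\delta\pi(Q)$.

If a learner succeeds with probability $\rho$ at cost $r$, using $m$ membership queries and queries from $\mathcal Q$ of total price at most $T$, then $2^mT\ge\rho/\delta$.
\end{proposition}
\begin{proof}
Fix the learner's coins. Simulate it with the positive example $\vec p$ and the planned answers, following both outcomes of every membership query. Stop any run that would exceed the budgets. There are at most $2^m$ runs, and their queries form a finite set $\mathcal R\subseteq\mathcal Q$ of total price at most $2^mT$.

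Given $\eta>0$, choose a finite $\mathcal Q_0$ that contains $\mathcal R$ with probability at least $1-\eta$ over the coins. Draw the target from the corresponding distribution, independently of the coins. Let the oracle give the planned answer whenever it is valid. If all planned answers on $\mathcal R$ are valid, the actual run is one of the simulated runs. Its last query is empty or has a counterexample, so it is not the target. Hence $\rho\le\eta+2^mT\delta$ for all $\eta>0$. \qed
\end{proof}

Prices equal $1$ except in Section~\ref{sec:size}.

\section{Learning from Compound Subset Queries is Hard}

The class in the motivating example fails because its concepts can isolate a point. We construct a class $\mathfrak D$ in which they never can, and which is still easy to learn.

The domain is $X=\{1,2,\dots\}$. Each $x\in X$ will get a \emph{label} $(\pa(x),D_x)$. Here $\pa(x)\in\{0,\dots,x-1\}$ is its parent in a tree with root $0$, and $D_x$ is a family of subsets of $\{1,\dots,x-1\}$. Define paths and depths by
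\[P(0)=\emptyset,\qquad P(x)=P(\pa(x))\cup\{x\},\qquad d(x)=|P(x)|.\]
For a finite $F\subseteq X$, let
\[\widehat F=F\cup\{x\mid F\in D_x\},\qquad \ell(F)=\max\{d(y)\mid y\ge0,\ P(y)\subseteq F\}.\]
Elements of $\widehat F\setminus F$ are larger than all elements of $F$, and paths are increasing. Therefore
\begin{equation}\label{mono}
x\in F\text{ and }P(x)\subseteq\widehat F\quad\Longrightarrow\quad P(x)\subseteq F.
\end{equation}

Consider a pair $(y,D)$, where $y\ge0$ and $D$ is a finite family of finite subsets of $X$. Call it \emph{legal} if, among the $F\in D$ with $P(y)\subseteq\widehat F$, none has $\ell(F)<d(y)$ and at most one has $\ell(F)=d(y)$. Legality depends only on the labels of numbers up to the largest one that occurs in the pair.

List all pairs so that each occurs infinitely often, starting with $(0,\emptyset)$. Label $x$ with the $x$th pair if that pair mentions only numbers below $x$ and is legal. Otherwise label it $(0,\emptyset)$. Then every label is legal, and every legal pair labels infinitely many points.

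The class $\mathfrak D$ consists of the sets
\[\blk(y)=\{x\mid\pa(x)=y\}\quad(y\ge0),\qquad \dc(F)=X\setminus\widehat F\quad(F\subseteq X\text{ finite}).\]
We call the sets $\blk(y)$ \emph{blocks}. They are pairwise disjoint. Since $(y,\emptyset)$ is always legal, every $\dc(F)$ meets every block.

\begin{proposition}\label{owner}
(a) If $P(x)\subseteq\widehat F$ and $d(x)>\ell(F)$, then $d(x)=\ell(F)+1$. For a given $x$, at most one $F$ has these two properties.

(b) Every $\dc(F)$ contains a block, and every block lies in $\dc(F)$ for at most one $F$.
\end{proposition}
\begin{proof}
(a) By (\ref{mono}) we have $x\notin F$, so $F\in D_x$. Also $P(\pa(x))\subseteq\widehat F$ and $\ell(F)\le d(\pa(x))$. Both claims now follow from the legality of the label of $x$.

(b) By (a) there is a deepest $y$ with $P(y)\subseteq\widehat F$, and then $\blk(y)\subseteq\dc(F)$. Conversely, if $\blk(y)\subseteq\dc(F)$, no point has the label $(y,\{F\})$, so this pair is illegal. This means that $P(y)\subseteq\widehat F$ and $d(y)>\ell(F)$. By (a), $y$ determines $F$. \qed
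\end{proof}

\begin{proposition}\label{sublearn}
For every $r$, the class $\mathfrak D$ has a subset-query sublearner under which all concepts have finite cost and $\#q(\dc(F))\le\ell(F)+2$ whenever $\ell(F)<r$.
\end{proposition}
\begin{proof}
The sublearner first asks $\blk(0)$, and after a counterexample $x$ it asks $\blk(x)$. If its first $r+1$ queries all fail, it sweeps through $\blk(0),\blk(1),\dots$ in order. Every concept contains a block, so some $\blk(y)$ is answered `yes' within a number of queries bounded in terms of $r$ and the target.

The target is then $\blk(y)$ or the unique $\dc(F)$ containing it. If such an $F$ exists, the sublearner asks $\dc(F)$, which succeeds exactly when it is the target. In the remaining cases it ends with $\blk(y)$.

Let the target be $\dc(F)$ with $\ell(F)<r$. The counterexamples form a path inside $\widehat F$, so there are at most $\ell(F)+1$ of them by Proposition~\ref{owner}(a). One successful block query follows, and then the last query. \qed
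\end{proof}

\subsection{Showing $\mathfrak D^k$ is Hard to Learn}

The next proposition lets the oracle answer every query with points it has never used.

\begin{proposition}\label{twin}
For every $x\in X$ and every finite $\mathcal B\subseteq\mathfrak D$, infinitely many points belong to exactly the same members of $\mathcal B$ as $x$.
\end{proposition}
\begin{proof}
Let $y=\pa(x)$ and $D=\{F\mid\dc(F)\in\mathcal B,\ x\in\widehat F\}$. The family $D$ is finite, because $\dc(F)$ determines $F$ by Proposition~\ref{owner}(b). Take $F\in D$ with $P(y)\subseteq\widehat F$. If $x\in F$, then $\ell(F)\ge d(x)>d(y)$ by (\ref{mono}). Otherwise $F\in D_x$. Since $(y,D_x)$ is legal, so is $(y,D)$. Every sufficiently large point labelled $(y,D)$ has the required memberships. \qed
\end{proof}

Enumerate the nonempty compound queries as $Q_1,Q_2,\dots$. By Proposition~\ref{twin}, applied in each coordinate, we can choose $\vec z_n\in Q_n$ whose coordinates all exceed $1$ and all exceed every coordinate of $\vec z_1,\dots,\vec z_{n-1}$. The planned answer to $Q_n$ is $\vec z_n$. The planned answer to the empty query is `yes'.

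We now find many cheap targets that reject almost all of these answers. For a word $w$ over $[k]$, let $|w|_i$ be the number of occurrences of $i$.

\begin{proposition}\label{colour}
For all $R\ge0$ and $n_0\ge1$ there are sets $F_i(w)\subseteq\{\vec z_n[i]\mid n\le n_0\}$, for $i\in[k]$ and $w\in[k]^R$, such that:
\begin{enumerate}
\item[(a)] $\ell(F_i(w))\le|w|_i$ for all $i$ and $w$;
\item[(b)] for each $n\le n_0$, all but at most one $w$ satisfy $\vec z_n[i]\in F_i(w)$ for some $i$.
\end{enumerate}
\end{proposition}
\begin{proof}
We build the sets in steps $n=1,\dots,n_0$. Write $[u]$ for the set of words in $[k]^R$ with prefix $u$, and let
\[E_i(y)=\{w\mid P(y)\subseteq F_i(w)\}.\]
This set is settled once all steps with $\vec z_n[i]\le y$ are complete. We maintain the invariant that each $E_i(y)$ is empty or equals $[u]$ for some $u$ with $|u|_i\ge d(y)$. It holds for $y=0$ with $u$ empty. It also holds for each $y\ge1$ that is not of the form $\vec z_n[i]$, since then $E_i(y)$ is empty.

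At step $n$, put $y_i=\pa(\vec z_n[i])$. The sets $E_i(y_i)$ are already settled. Let $E=\bigcap_iE_i(y_i)$. If $E$ is nonempty, the prefixes defining the $E_i(y_i)$ are comparable. Then $E=[u]$ for the longest one, and $|u|_i\ge d(y_i)$ for every $i$. Treat each word $w$ as follows.
\begin{itemize}
\item If $w\notin E$, add $\vec z_n[i]$ to $F_i(w)$ for the least $i$ with $w\notin E_i(y_i)$.
\item If $w\in E$ and $|u|<R$, add $\vec z_n[i]$ to $F_i(w)$, where $i$ is the letter following $u$ in $w$.
\item If $w\in E$ and $|u|=R$, add nothing.
\end{itemize}
The last case applies to at most one word, which proves (b).

A word lies in $E_i(\vec z_n[i])$ exactly when it lies in $E_i(y_i)$ and receives $\vec z_n[i]$. This happens only in the second case. So $E_i(\vec z_n[i])$ is empty or equals $[ui]$, and $|ui|_i\ge d(y_i)+1=d(\vec z_n[i])$. The invariant is preserved. Finally, if $P(y)\subseteq F_i(w)$, the invariant gives $d(y)\le|w|_i$, which is (a). \qed
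\end{proof}

\begin{theorem}\label{thm:sub}
Let $k\ge2$ and $r\ge2k$, and equip $\mathfrak D$ with the sublearner of Proposition~\ref{sublearn}. Suppose a learner for $\mathfrak D^k$ succeeds with probability $\rho$ at cost $r$, using $m$ membership queries and $T$ compound subset queries of arbitrary finite size. Then
\[2^m\,T\ \ge\ \rho\,k^{r-2k}.\]
\end{theorem}
\begin{proof}
Given finitely many queries, choose $n_0$ so that all the nonempty ones are among $Q_1,\dots,Q_{n_0}$. Apply Proposition~\ref{colour} with $R=r-2k$. Take the target $\prod_i\dc(F_i(w))$ for a uniformly random $w\in[k]^R$. Its cost is at most $\sum_i(|w|_i+2)=r$. It contains $(1,\dots,1)$, since $D_1=\emptyset$ and $1\notin F_i(w)$. By part (b), each planned answer is invalid with probability at most $k^{-R}$. Now apply Proposition~\ref{plan}. \qed
\end{proof}

\begin{remark}
The dependence on $m$ is also sharp. Given a positive example and a negative counterexample, change the first into the second one coordinate at a time. Binary search on this sequence finds a rejecting coordinate with $\lceil\log_2k\rceil$ membership queries, and so selects a truthful child in Proposition~\ref{upper}. If $k$ is a power of two and $m=j\log_2k$ with $j\le r$, then $O(k^{r-j}+r+k)$ subset queries suffice.
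\end{remark}

\section{Learning from Compound Equivalence Queries is Hard}

The class $\mathfrak D$ is unsuitable for equivalence queries, since its positive counterexamples need not help the sublearner. We use a different construction, arranged in layers.

In each layer the $k$ components own $k$ sparse sets that together cover a universe. Every element of the universe then yields a negative example. A query can interfere by guessing some of these sets. To evade it, a point carries a list of guesses and chooses its element according to which guesses are right. A layer stops working only when nearly all $k$ sets have been guessed.

Fix $0<\eps<1/10$. Throughout this section $k$ is sufficiently large in terms of $\eps$, and $r\ge k^4$. Set
\begin{gather*}
t=\lfloor2^{k^\eps}\rfloor,\qquad \gamma=\frac1{kt},\qquad a=kt^2,\qquad \theta=k^{-1+2\eps},\qquad n=k^2,\\
N=\lfloor\theta^{-n}\rfloor,\qquad M=\lfloor(1-\theta)^{-k}/8\rfloor,\qquad B=\lfloor(1-\eps)^4r/k^3\rfloor.
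\end{gather*}
Call $R\subseteq[N]$ \emph{short} if $|R|\le(1-\eps)k$. Given sets $S_1,\dots,S_N\subseteq[M]$, write $U_R=[M]\setminus\bigcup_{j\in R}S_j$.

\begin{proposition}\label{family}
There are $S_1,\dots,S_N\subseteq[M]$ such that:
\begin{enumerate}
\item[(a)] any $n$ distinct elements lie together in $S_j$ for at most $k^3$ indices $j$;
\item[(b)] at least half of the $k$-element sets $J\subseteq[N]$ have $U_J=\emptyset$;
\item[(c)] every short $R$ has $|U_R|\ge n/\gamma$. Moreover, for $e$ uniform in $U_R$ and $\xi_j=\mathbf 1[e\in S_j]-\theta$, we have $|\E\,\xi_j|\le\gamma$ and $|\E\,\xi_j\xi_{j'}|\le\gamma$ for all distinct $j,j'\notin R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put each element in each set independently with probability $\theta$. Since $M\le e^k$, property (a) fails with probability at most
\[M^n\binom N{k^3}\theta^{nk^3}\le \frac{e^{k^3}}{(k^3)!}=o(1).\]
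A given $J$ has $U_J\ne\emptyset$ with probability at most $M(1-\theta)^k\le1/8$. By Markov's inequality, (b) fails with probability at most $1/4$.

For (c), let $u=\exp(\eps k^{2\eps})/32$. For short $R$, the binomial variable $|U_R|$ has mean at least $(1-\theta)^{-\eps k}/16\ge2u$. So it is below $u$ with probability at most $e^{-u/4}$. Condition on a value of $U_R$ of size at least $u$. Each expectation in (c) is then an average of at least $u$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\gamma$ in absolute value with probability at most $2e^{-u\gamma^2/2}$.

There are $\exp(O(k^3\log k))$ choices of $R,j,j'$, while $u\gamma^2$ grows faster than any polynomial in $k$. In particular $u\ge n/\gamma$, and (c) fails with probability $o(1)$. \qed
\end{proof}

Fix these sets. The domain has a special point $\star$. Each other point specifies, for every layer $b\in[B]$, a list $L_b\subseteq[N]$ with $|L_b|\le a$ and a function $e_b$ from the short subsets of $L_b$ to $[M]$. The domain is finite.

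An \emph{expert} specifies sets $R_b\subseteq[N]$ and $P_b\subseteq[M]$ for every layer. A layer is either \emph{open}, with $|P_b|<n$, or \emph{closed}, with an \emph{owner} $j\in R_b$ and $P_b=S_j$. At a point $x\ne\star$, the expert \emph{reads} the first layer $b$ for which $R_b\cap L_b$ is short. It \emph{rejects} $x$ if such a layer exists and
\[e_b(R_b\cap L_b)\in P_b.\]
Otherwise it accepts $x$. Every expert accepts $\star$. An expert is \emph{complete} if every layer is closed and has $|R_b|=k$.

The \emph{vote} of a nonempty finite family of positively weighted experts is the set of points rejected by less than an $\eps$ fraction of the weight. Let $\mathfrak E$ be the class of all votes. It is finite, and all its concepts contain $\star$. The vote of a single expert is the set of points it accepts.

The sublearner is a weighted majority algorithm \cite{lw} in which mistaken experts are replaced by corrected copies, an idea also used in \cite{cfhw,hlm}.

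\begin{proposition}\label{eqlearn}
The class $\mathfrak E$ has an equivalence-query sublearner under which the concept of every complete expert has cost at most $r/k$.
\end{proposition}
\begin{proof}
Start with one expert of weight $1$, with all layers open and all sets empty. In each round, query the current vote. On a counterexample $x$, remove every expert that is wrong about $x$. If such an expert has weight $w$ and reads layer $b$, replace it by the following copies.
\begin{enumerate}
\item For each $j\in L_b\setminus R_b$, a copy with $j$ added to $R_b$, of weight $\eps^2w/a$.
\item If $x$ is negative and layer $b$ is open, a copy with $e_b(R_b\cap L_b)$ added to $P_b$, of weight $(1-\eps)w$. If this makes $|P_b|=n$, split the copy evenly among the at most $k^3$ indices $j$ with $S_j\supseteq P_b$. The part for $j$ adds $j$ to $R_b$ and closes the layer with owner $j$.
\end{enumerate}
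If no expert remains, or more than $r/k$ counterexamples have arrived, try all concepts of $\mathfrak E$ in order. Thus every concept is learned.

After a positive counterexample, the wrong experts hold at least an $\eps$ fraction of the weight and pass on at most an $\eps^2$ fraction of it. After a negative one, they hold more than a $1-\eps$ fraction and pass on at most a $1-\eps+\eps^2$ fraction of it. In both cases the total weight is multiplied by at most $1-\eps(1-\eps)^2$.

Let the target be given by a complete expert with sets $J_b$ and owners $j_b^*$. Call an expert \emph{sound} if, in every layer, $R_b\subseteq J_b$, $P_b\subseteq S_{j_b^*}$, and the owner, if any, is $j_b^*$. The initial expert is sound.

We claim that a sound expert that is wrong about $x$ has a sound replacement. Whenever $R_b\cap L_b$ is not short, neither is $J_b\cap L_b$. So the expert must read some layer $b$, as otherwise both it and the target accept $x$. The target also skips all layers before $b$.
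\begin{itemize}
\item If $J_b\cap L_b\ne R_b\cap L_b$, some copy of the first kind is sound.
\item Otherwise both read layer $b$ and obtain the same element $e$. Since they disagree, $e\in S_{j_b^*}\setminus P_b$. Hence $x$ is negative and the layer is open, and a copy of the second kind is sound.
\end{itemize}

Along a line of sound replacements, each layer undergoes at most $k$ steps of the first kind, $n$ of the second kind, and one split. So the total weight never falls below $\big((1-\eps)^n(\eps^2/a)^kk^{-3}\big)^B$. The number of counterexamples is therefore at most
\[B\cdot\frac{n\eps/(1-\eps)+k\ln(a/\eps^2)+3\ln k}{\eps(1-\eps)^2}\ \le\ \frac{Bn}{(1-\eps)^4}\ \le\ \frac rk.\]
Here we used $k\ln(a/\eps^2)=O(k^{1+\eps})=o(n)$. \qed
\end{proof}

\subsection{Showing $\mathfrak E^k$ is Hard to Learn}

The key fact is that $t$ concepts cannot separate $\star$ from all other points.

\begin{proposition}\label{evade}
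Any $t$ or fewer concepts of $\mathfrak E$ have a common point other than $\star$.
\end{proposition}
\begin{proof}
Represent each concept by a family of total weight $1$. Put $j$ in $L_b$ if, in one of these families, the experts whose layer $b$ has owner $j$ weigh at least $\gamma$ in total. Then $|L_b|\le t/\gamma=a$. For each $b$ and each short $R\subseteq L_b$, choose $e_b(R)$ uniformly from $U_R$, all independently. This defines a random point.

Fix one family. For each expert, the layer $b$ it reads and the set $R=R_b\cap L_b$ are already determined. Experts that read no layer accept. The others fall into three groups.

First, an expert that reads an open layer rejects with probability at most $n/|U_R|\le\gamma$. By Markov's inequality, the rejecting weight in this group reaches $\eps/2$ with probability at most $2\gamma/\eps$.

Second, an expert that reads a closed layer with owner $j\in L_b$ has $j\in R$. It never rejects, because $U_R$ is disjoint from $S_j$.

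Third, each remaining expert $v$ has a triple $(b,R,j)$ with owner $j\notin L_b$. Let $w_v$ be its weight, and put
\[\zeta_v=\mathbf 1[v\text{ rejects}]-\theta,\qquad Y=\sum_vw_v\zeta_v.\]
If $v$ and $v'$ have different triples, then $|\E\,\zeta_v\zeta_{v'}|\le\gamma$. Indeed, when they share $(b,R)$ this is Proposition~\ref{family}(c). Otherwise the two variables are independent, and each has mean at most $\gamma$ in absolute value. The experts with any one triple weigh less than $\gamma$, by the choice of $L_b$. Hence $\E Y^2\le2\gamma$, and $Y\ge\eps/4$ with probability at most $32\gamma/\eps^2$. The rejecting weight in this group is at most $Y+\theta$, and $\theta\le\eps/4$.

So the total rejecting weight is less than $\eps$, except with probability at most $34\gamma/\eps^2$. Summing over the families gives $34/(k\eps^2)<1$. Some outcome therefore lies in all the votes. \qed
\end{proof}

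\begin{theorem}\label{thm:eq}
For every $0<\eps<1/10$ there is $k_0$ such that, for all $k\ge k_0$ and $r\ge k^4$, the finite class $\mathfrak E$ with the sublearner of Proposition~\ref{eqlearn} has the following property. If a learner for $\mathfrak E^k$ succeeds with probability $\rho$ at cost $r$, using $m$ membership queries and $T$ compound equivalence queries of size at most $2^{k^\eps}$, then
\[2^m\,T\ \ge\ \rho\,k^{(1-8\eps)r}.\]
\end{theorem}
\begin{proof}
For a query $Q$, let $x\ne\star$ lie in all the concepts it mentions. The points $\vec x=(x,\dots,x)$ and $\vec p=(\star,\dots,\star)$ satisfy the same conditions of $Q$, so $Q$ contains both or neither. If it contains neither, plan the answer $\vec p$, which is always valid. Otherwise plan the answer $\vec x$.

Choose $J_1,\dots,J_B$ independently and uniformly among the $k$-element sets $J$ with $U_J=\emptyset$. Let $c_i^*$ be given by the complete expert that has $R_b=J_b$ and whose owner in layer $b$ is the $i$th smallest element of $J_b$. The target has cost at most $r$.

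Let $L_b$ and $e_b$ be the data of $x$, and suppose some $J_b\cap L_b$ is short. All $k$ experts read the first such layer and obtain the same element. Their $k$ sets cover $[M]$, so one of them rejects $x$, and the answer $\vec x$ is valid.

By Proposition~\ref{family}(b) and a union bound over subsets of $J_b$, the set $J_b\cap L_b$ fails to be short with probability at most
\[2\cdot2^k\,(a/N)^{(1-\eps)k}\ \le\ k^{-(1-3\eps)k^3}.\]
The inequality holds for large $k$, because $\ln(N/a)=(1-2\eps)k^2\ln k-O(k^\eps)$ and $(1-\eps)(1-2\eps)>1-3\eps$.

Since $r\ge k^4$, we have $B\ge(1-5\eps)r/k^3$. The layers are independent, so a planned answer is invalid with probability at most $k^{-(1-3\eps)(1-5\eps)r}\le k^{-(1-8\eps)r}$. Apply Proposition~\ref{plan}. \qed
\end{proof}

\section{The Total Size of Equivalence Queries}\label{sec:size}

We now remove the limit on individual queries and charge the learner for the sum of their sizes. The exponential growth rate then no longer depends on $k$.

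For the lower bound, let $n=2^{\lfloor r/2\rfloor}$. Let $\mathfrak M$ consist of the majority functions
\[\maj_V=\Big\{x\in\{0,1\}^n\ \Big|\ \sum_{j\in V}x_j\ge|V|/2\Big\},\qquad\emptyset\ne V\subseteq[n].\]
The sublearner is the halving algorithm \cite{littlestone}. It starts with $V=[n]$, queries $\maj_V$, and keeps those $j\in V$ for which $\maj_{\{j\}}$ classifies the counterexample correctly. If $V$ becomes empty, it tries all concepts in order. Thus $\maj_{[n]}$ has cost $0$, and each $\maj_{\{j\}}$ has cost at most $\log_2n$.

The next proof uses the linear-algebraic rounding idea of Beck and Fiala \cite{bf}.

\begin{proposition}\label{sizelow}
If a learner for $\mathfrak M^k$ succeeds with probability $\rho$ at cost $r$, using $m$ membership queries and compound equivalence queries of total size $T$, then $2^mT\ge\rho\,2^{\lfloor r/2\rfloor}$.
\end{proposition}
\begin{proof}
Take the target $\maj_{\{j\}}\times\maj_{\{j\}}\times(\maj_{[n]})^{k-2}$ with $j$ uniform in $[n]$. It has cost at most $r$ and contains $\vec p=(\mathbf1,\dots,\mathbf1)$.

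Let a query of size $t$ mention $\maj_{V_1},\dots,\maj_{V_t}$. Consider the polytope of $\xi\in[0,1]^n$ satisfying $\sum_{l\in V_s}\xi_l=|V_s|/2$ for all $s$. It contains $(1/2,\dots,1/2)$, so it has a vertex $\xi$. A vertex has at most $t$ fractional coordinates.

Put $x_l=\lceil\xi_l\rceil$ and $y_l=\lceil1-\xi_l\rceil$. Both $x$ and $y$ lie in every $\maj_{V_s}$. So the query contains both or neither of $\vec p$ and $\vec z=(x,y,\mathbf1,\dots,\mathbf1)$. Plan the answer $\vec z$ in the first case and $\vec p$ in the second. The point $\vec z$ is in the target only if $\xi_j$ is fractional, which has probability at most $t/n$. Apply Proposition~\ref{plan}, with size as price and $\delta=1/n$. \qed
\end{proof}

\subsection{Background on Online Learning}

The upper bound uses four known facts.
\begin{enumerate}
\item[(F1)] A class learnable with at most $d$ counterexamples to equivalence queries has Littlestone dimension, and hence VC dimension, at most $d$ \cite{littlestone}.
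\item[(F2)] If $k$ classes have Littlestone dimension at most $d$, then the class of conjunctions of one concept from each has Littlestone dimension $O(kd\log k)$ \cite{ggkm}.
\item[(F3)] A class of VC dimension at most $d$ has dual VC dimension below $2^{d+1}$ \cite{assouad}. So, by \cite{vc}, for each finitely supported distribution $\mu$ on the class and each $\eta\in(0,1/2)$, there is a multiset of $2^d\,\poly(d,1/\eta)$ concepts such that the fraction containing any given point is within $\eta$ of the $\mu$-probability of containing it.
\item[(F4)] For a class of Littlestone dimension $L$ and $\eta\in(0,1/2)$, there is a deterministic online algorithm that outputs a finitely supported distribution on the class before each example, with the following guarantee. On any sequence labelled by a concept in the class, only $O((L/\eta)\log(1/\eta))$ examples are misclassified with probability greater than $\eta$ \cite{hlm}.
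\end{enumerate}

\subsection{A Matching Upper Bound}

Applying these facts directly gives queries of size about $2^r$. We halve the exponent by using a single concept in the most expensive coordinate.

\begin{proposition}\label{sizeup}
For any classes with equivalence-query sublearners, a deterministic learner can learn every target of cost at most $r$ with $\poly(k,r)$ compound equivalence queries, each of size at most $2^{r/2}\,\poly(k,r)$.
\end{proposition}
\begin{proof}
We may assume $r\ge1$. Suppose first that we know an index $i_0$ at which the component's cost is largest. Let $C'_{i_0}$ consist of the concepts of cost at most $r$. For $i\ne i_0$, let $C_i'$ consist of those of cost at most $r/2$. The target is a product of concepts from these classes. By (F1) and (F2), such products form a class of Littlestone dimension $O(kr\log k)$.

Run the algorithm of (F4) on this class with $\eta=1/(8k(r+1))$. We convert its current distribution $\mu$ on products $\prod c_i$ into a query $\prod S_i$.

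For $i\ne i_0$, apply (F3) to the $i$th marginal of $\mu$. Let $S_i$ be the set of points omitted by at most a $2\eta$ fraction of the resulting multiset. Then
\[x\in S_i\ \Rightarrow\ \mu(x\notin c_i)\le3\eta,\qquad x\notin S_i\ \Rightarrow\ \mu(x\notin c_i)>\eta.\]

For $i_0$, simulate $A_{i_0}$. Whenever its query agrees with less than $1/(r+1)$ of the mass of $\mu$ at some point, return that point as a counterexample. This cannot happen $r+1$ times. If it did, some concept in the support would be consistent with all these counterexamples, and would have cost above $r$. We therefore reach a concept $S_{i_0}\in C_{i_0}$ that agrees with mass at least $1/(r+1)$ at every point.

The query $\prod S_i$ has the stated size. A positive counterexample has a coordinate outside its $S_i$, so $\mu$ rejects it with probability greater than $\eta$. A negative counterexample lies in $\prod S_i$, so $\mu$ accepts it with probability at least $1/(r+1)-3k\eta>\eta$. Pass each counterexample to the online algorithm. By (F4) there are only $\poly(k,r)$ of them.

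Since $i_0$ is unknown, try each of its $k$ values. Abandon an attempt when it exceeds this bound or when its counterexamples fit no product of the classes $C_i'$. \qed
\end{proof}

Propositions~\ref{sizelow} and~\ref{sizeup} give the following.

\begin{theorem}\label{thm:size}
For every $k\ge2$, the total size of the compound equivalence queries needed to learn targets of cost at most $r$, in the worst case over classes and sublearners, is at least $\Omega(2^{r/2})$ and at most $2^{r/2}\,\poly(k,r)$. The lower bound holds for randomized learners with constant success probability, and the upper bound is deterministic.
\end{theorem}

\section{Classes in Which Every Concept is Cheap}\label{sec:uniform}

The sublearners for $\mathfrak D$, $\mathfrak E$ and $\mathfrak M$ may query concepts that cost much more than their target. This differs from the class of \cite{cs}. For subset queries of unlimited size, expensive concepts are unavoidable.

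\begin{proposition}
Suppose every concept of $C$ has cost at most $n\ge1$ under a subset-query sublearner. Then $C^k$ can be learned with $O((n+1)^k\,kn\log k)$ compound subset queries.
\end{proposition}
\begin{proof}
Answer the sublearner's first $n+1$ queries with arbitrary points of those queries, stopping early if no concept fits the answers. No concept avoids all these points. So a set $Y$ of at most $n+1$ points meets every concept.

In the tree of Proposition~\ref{upper}, give each unexpanded node of depth $j$ the weight $(2k)^{-j}$. Some point of $Y^k$ lies in the queries of nodes holding at least a $(n+1)^{-k}$ fraction of the weight. Ask the intersection of those queries, which is a nonempty box. A counterexample lets us expand all these nodes, and this at least halves their weight. A truthful node of weight at least $(2k)^{-kn}$ always remains. So `yes' arrives within the stated number of queries, and Observation~\ref{box} applies. \qed
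\end{proof}

For equivalence queries of bounded size, exponential hardness does not need expensive concepts. Fix $k\le t<2^n$. Take as points the triples $(a,b,L)$ with $a\in\mathbb F_2^n$, $b\in\mathbb F_2$, $L\subseteq\mathbb F_2^n$ and $|L|\le t$.

For every affine subspace $V$ with $|V|=1$ or $|V|>t$, define a concept $c_V$. It omits $(a,b,L)$ exactly when $\langle a,v\rangle=b$ for all $v\in V$ and $V\not\subseteq L$. Let $\mathfrak A$ be the resulting class.

\begin{theorem}\label{thm:uniform}
The class $\mathfrak A$ has an equivalence-query sublearner under which every concept has cost at most $n+t$. If a learner learns every target in $\mathfrak A^k$ with probability at least $\rho$, using $m$ membership queries and $T$ compound equivalence queries of size at most $t$, then
\[2^m\,T\ \ge\ \rho\,(2^n/t)^{\lfloor k/2\rfloor}.\]
\end{theorem}
\begin{proof}
Let the sublearner's target be $c_{V^*}$. It maintains an affine subspace $V\supseteq V^*$, initially $\mathbb F_2^n$, and queries $c_V$ while $|V|>t$. A negative counterexample gives an equation that holds on $V^*$ but not on all of $V$, so it halves $V$. A positive counterexample $(a,b,L)$ has an equation that holds on $V$, and hence on $V^*$, which forces $V^*\subseteq L$. After at most $n$ counterexamples, either the target has been found or $V^*$ is a single point from a known list of at most $t$. The sublearner tries these in turn.

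For the lower bound, choose $v_1,\dots,v_{\lfloor k/2\rfloor}$ independently and uniformly from $\mathbb F_2^n$. Put $c_{\{v_i\}}$ in coordinates $2i-1$ and $2i$. If $k$ is odd, put any fixed concept in the last coordinate. The point $(0,1,\emptyset)$ is in every concept. Let $\vec p$ have it in all coordinates.

Consider a query of size at most $t$. For each $c_V$ it mentions with $|V|>t$, a random linear form $\langle a,\cdot\rangle$ is constant on $V$ with probability $1/|V|<1/t$. So some $a$ is nonconstant on all of these subspaces. Let $L$ be the set of $v$ for which the query mentions $c_{\{v\}}$. Both $(a,0,L)$ and $(a,1,L)$ lie in all the mentioned concepts.

Form $\vec z$ from $\vec p$ by placing these two points in each pair of coordinates. The query contains both or neither of $\vec z$ and $\vec p$, so plan the answer as before. The point $\vec z$ is in the target only if every $v_i$ lies in $L$. This has probability at most $(t/2^n)^{\lfloor k/2\rfloor}$, and Proposition~\ref{plan} applies. \qed
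\end{proof}

For even $k$ and $t=o(n)$, this bound is $2^{r/2-o(r)}$, where $r=k(n+t)$ bounds the cost of every target.

\section{Conclusion}

Table~\ref{summary} collects the main bounds. The $k^r$ barrier of Caulfield and Seshia survives randomization and Boolean combinations of any size for subset queries, with the loss of a factor $k^{2k}$. For equivalence queries its exponent survives combinations of size $2^{k^\eps}$ when $k$ is large. We have not determined the best base of the exponential for equivalence queries of polynomial size when $k$ is fixed. By Propositions~\ref{upper} and~\ref{sizelow}, it lies between $\sqrt2$ and $k$.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}
\hline
Queries & Measure & Lower bound & Upper bound\\ \hline
Subset, any finite size & Number & $\Omega(k^{r-2k})$ & $2k^r+r+k$\\ \hline
Equivalence, size at most $2^{k^\eps}$ & Number & $\Omega(k^{(1-8\eps)r})$ & $2k^r+r+k$\\ \hline
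Equivalence, any finite size & Total size & $\Omega(2^{r/2})$ & $2^{r/2}\,\poly(k,r)$\\ \hline
\end{tabular}
\medskip
\caption{Worst-case complexity of learning cross-products of cost $r$ with compound queries. The lower bounds hold for randomized learners with constant success probability. The first row assumes $r\ge2k$. The second assumes $k\ge k_0(\eps)$ and $r\ge k^4$.}
\label{summary}
\end{table}

\end{document}
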